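\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\dx}{\mathrm{d}}
\newcommand{\defn}{\triangleq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the minimum semantic loss theorem for universal summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graves, Ning and Basu expressed the minimum uniform average semantic loss of a summarizer with $n$ reports as an explicit sum, up to an error $\lambda_n$ that is positive and $O(n^{-1/2}\ln n)$. We give a short, self-contained proof of this theorem. The loss is computed exactly by integrating a single derivative, and the error is bounded by a single conditional expectation. No infinite series, Stirling estimate or splitting of type classes is needed.

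The proof improves the error bound to $O(1/n)$ and identifies a summarizer that is optimal for every $n$. It also shows that the positivity of $\lambda_n$ depends on the model's assumption that summaries are extractive. Without that assumption the upper bound still holds, and we give the sharp lower bound.
\end{abstract}

\section{Introduction}

Consider a monitoring station that records two alarms and has room to forward only one. Suppose that its log, including today's entry, is as follows.
\begin{center}
\begin{tabular}{ c c | c c }
Power failure & Link down & Count & Count $+1$ \\
\hline
\checkmark & \checkmark & 3 & 4 \\
\checkmark &            & 0 & 1 \\
           & \checkmark & 2 & 3 \\
           &            & 3 & 4
\end{tabular}
\end{center}
Today both alarms are on, and the operator should come away believing so. The operator knows the true distribution $p$ of the alarms, while the station has only the log. On hearing ``power failure,'' the operator gives the correct state probability $p(11)/(p(11)+p(10))$. Under a uniform prior on $p$, the mean of this ratio given the log is exactly $4/(4+1)$, which can be read off the last column. For ``link down'' it is $4/(4+3)$, so the station should forward the power failure.

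Graves, Ning and Basu~\cite{GNB} introduced a general model for such choices. Their main theorem~\cite[Theorem~8]{GNB} gives the least achievable loss in terms of approximations to these means, here $13/18$ and $13/24$. Its proof has three stages. Nested integrals over the simplex turn each mean into an infinite series. The series is cut into three ranges and estimated, using Stirling's formula. The resulting error is then averaged by separating the types with a count below $\sqrt n$ from the rest. We know of no other proof; the information theoretic treatments of summarization by Peyrard~\cite{Pey} and by Arda and Yener~\cite{AY} concern different models.

Our approach is to compute the means exactly, as in the example. The theorem then compares two explicit fractions, whose relative difference is less than the reciprocal of the number of times the current report has been seen. That reciprocal can itself be averaged exactly.

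The probabilistic ingredients are classical, although we prove all that we use. The formula for the mean reflects the fact that renormalized Dirichlet coordinates are again Dirichlet; see Connor and Mosimann~\cite{CM} for the underlying notion of neutrality. It contains Laplace's rule of succession~\cite{Zab}. Finding a posterior mean by integrating a derivative is the device of Diaconis and Ylvisaker~\cite{DY}, and leaving out one sample is a familiar way to analyze the add-one estimator (see, for example,~\cite{MG}). What is new here is their application to the theorem of~\cite{GNB}, and the sharper statement that results.

Two assumptions should be made explicit. First, the semantic weights must not all vanish, or else the strict inequalities in the theorem would read $0<0<0$. Second, summaries in~\cite{GNB} are assumed to be extractive, that is, to agree with the report. This is stated in the introduction there and used in Appendix~C there, but it is not written into the minimum that appears in the theorem. We treat the extractive and the unrestricted case together.

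\section{Notation}

We mostly keep the notation of~\cite{GNB}. Fix integers $n\geq 1$ and $1\leq j\leq v$, and put $\cX\defn\{0,1\}^v$ and $k\defn|\cX|$. The distributions supported in $\cW\subseteq\cX$ form the set $\cP(\cW)$. For any function $f$ on $\cX$ we write $f(\cW)\defn\sum_{a\in\cW}f(a)$, and $1_{\cW}$ is the indicator of $\cW$.

Given a sequence $x^m=(x(1),\dots,x(m))$ in $\cX$, let $t(a)$ be the number of occurrences of $a$, and let $c(a)\defn t(a)+1$. Thus $c(\cX)=m+k$. The sequence is $x^n$ unless another is named. The type class of $x^n$ and the set of all types have sizes
\[
|\cT^n_{(x^n)}|=\frac{n!}{\prod_{a}t(a)!},\qquad
|\cP_n(\cX)|=\binom{n+k-1}{k-1}.
\]
Two distributions are attached to $x^n$, namely
\[
q(a)\defn\frac{c(a)}{n+k},\qquad
\hat q(a)\defn\frac{c(a)+1_{\{x(1)\}}(a)}{n+k+1}.
\]
These are $q^{(x^n)}$ and $\hat q^{(x^n)}$ of~\cite{GNB}.

\section{System Model}

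The \emph{reports} $X^n=(X(1),\dots,X(n))$ are independent with common distribution $p\in\cP(\cX)$. The first is the \emph{current report} and the others are the \emph{history}. A \emph{summary} $y\in\cY$ names $j$ of the $v$ coordinates and assigns a bit to each. The reports that agree with $y$ form a nonempty proper subset $\cX(y)$ of $\cX$. A user who receives $y$ forms the \emph{interpretation}
\[
i_y(x)\defn 1_{\cX(y)}(x)\,\frac{p(x)}{p(\cX(y))}.
\]
We may take $p$ strictly positive, since this holds almost surely under the prior used below.

A \emph{summarizer} $s$ outputs $Y=y$ with probability $s_{x^n}(y)$ when $X^n=x^n$. Its output must lie in $\cY(x(1))$, where
\[
\cY(x)\defn
\begin{cases}
\{y\in\cY: x\in\cX(y)\} & \text{(extractive case)},\\
\cY & \text{(unrestricted case)}.
\end{cases}
\]

The \emph{semantic weight} $u(x,\cW)\in[0,\infty)$ measures how much it matters to convey that the report $x$ lies in $\cW$. It is zero when $x\notin\cW$. Sums over $\cW$ run over the nonempty subsets of $\cX$, and we put
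\[
\bar u(x)\defn\sum_{\cW}u(x,\cW),\qquad
u^*\defn\frac1k\sum_{x\in\cX}\bar u(x).
\]

\begin{define}[\cite{GNB}]
The \emph{semantic loss} of a summarizer is
\[
\E\Bigl[\sum_{\cW}u(X(1),\cW)\inf_{\rho\in\cP(\cW)}\sum_{x}\frac{|\rho(x)-i_Y(x)|}{2}\Bigr].
\]
\end{define}

\subsection{Universal summarization}

A universal summarizer must work without knowing $p$, which the user still knows.

\begin{define}[\cite{GNB}]
The \emph{uniform average semantic loss} of a summarizer is its semantic loss averaged over $p$ with respect to the uniform distribution on $\cP(\cX)$.
\end{define}

Accordingly, let $P$ be uniform on $\cP(\cX)$, and given $P=p$ let the reports be independent with distribution $p$. Note that $Y$ and $P$ are conditionally independent given $X^n$. Except in Lemma~\ref{lem:known}, where $p$ is fixed, all probabilities refer to this joint distribution.

\section{Results}

We begin with a fixed $p$. The first lemma is~\cite[Lemma~4]{GNB}, which we reprove in a few lines.

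\begin{lemma}\label{lem:known}
The semantic loss equals $\E[d_p(X(1),Y)]$, where
\[
d_p(x,y)\defn\sum_{\cW}u(x,\cW)\left(1-\frac{p(\cW\cap\cX(y))}{p(\cX(y))}\right).
\]
\end{lemma}

So the loss depends on the interpretation only through ratios of probabilities. Their posterior means have a closed form.

\begin{lemma}\label{lem:ratio}
Let $m\geq0$ and $x^m\in\cX^m$, and let $c$ be computed from $x^m$. For $\cB\subseteq\cA\subseteq\cX$ with $\cA$ nonempty,
\[
\E\left[\frac{P(\cB)}{P(\cA)}\,\middle|\,X^m=x^m\right]=\frac{c(\cB)}{c(\cA)}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Together they say that averaging over $P$ replaces $p$ by $q$.

\begin{theorem}\label{thm:exact}
The uniform average semantic loss of $s$ is
\[
\sum_{x^n\in\cX^n}\sum_{y\in\cY}\frac{s_{x^n}(y)\,d_q(x(1),y)}{|\cT^n_{(x^n)}|\,|\cP_n(\cX)|}.
\]
It is minimized by choosing, for each $x^n$, a summary $y\in\cY(x(1))$ that minimizes $d_q(x(1),y)$.
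\end{theorem}

The proof is in Appendix~\ref{app:exact}. The main theorem of~\cite{GNB} is phrased in terms of a slightly different quantity,
\[
\hat d(x^n,y)\defn\sum_{\cW}u(x(1),\cW)\left(1-\frac{q(\cW\cap\cX(y))}{\hat q(\cX(y))}\right),
\]
and of the function
\[
\varepsilon(z)\defn 3\,\frac{1+\ln z}{z}+4e^{1/12}\,2^{-z/2}.
\]

\begin{theorem}\label{thm:main}
Suppose that $u$ is not identically zero, and let $\mu(x^n)\defn\min_{y\in\cY(x(1))}\hat d(x^n,y)$. The minimum uniform average semantic loss is
\[
-\lambda_n+\sum_{x^n\in\cX^n}\frac{\mu(x^n)}{|\cT^n_{(x^n)}|\,|\cP_n(\cX)|},
\]
where
\begin{align}
\lambda_n&<\frac{k\,u^*}{n+k-1}\label{eq:new}\\
&<u^*\left[\frac{(k-1)k}{n-\sqrt n+k-1}\,\varepsilon(k2^{-j})+\varepsilon(\sqrt n)\right].\label{eq:old}
\end{align}
In the extractive case $\lambda_n>0$. In the unrestricted case $\lambda_n\geq-u^*/(n+k)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The extractive case with the bound~\eqref{eq:old} is~\cite[Theorem~8]{GNB}, and~\eqref{eq:new} sharpens it. In that case the proof gives $d_q\leq\hat d$, so a summarizer that minimizes $\hat d$, as proposed in~\cite{GNB}, comes within $\lambda_n$ of the minimum loss.

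\begin{remark}
The inequality $\lambda_n>0$ is false in general in the unrestricted case. Take $u(x,\cX)=1$ for all $x$, and all other weights zero, so that $u^*=1$. Every summarizer has loss zero. Equation~\eqref{eq:gap} below shows that $\hat d$ is minimized by any summary that disagrees with $x(1)$, with value $-1/(n+k)$. Hence $\lambda_n=-u^*/(n+k)$, and our lower bound is attained.
\end{remark}

\section{Conclusion}

Under the uniform prior, an optimal universal summarizer adds one to every count and then acts as though the resulting distribution were the true one. The error $\lambda_n$ in~\cite{GNB} is exactly the effect of counting the current report once more in the denominator of $\hat d$. The proof of Lemma~\ref{lem:ratio} applies equally to any Dirichlet prior, with $c(a)$ equal to $t(a)$ plus the prior parameter of $a$, so the corresponding rule is optimal for those priors as well.

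\appendices

\section{Lemmas}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:known}]
For $\rho\in\cP(\cW)$,
\begin{align*}
\sum_x\frac{|\rho(x)-i_y(x)|}{2}&=\sum_x\max\{i_y(x)-\rho(x),0\}\\
&\geq i_y(\cX\setminus\cW)=1-i_y(\cW).
\end{align*}
Equality holds when $\rho$ is obtained from $i_y$ by moving all the mass outside $\cW$ to one element of $\cW$. Finally, $i_y(\cW)=p(\cW\cap\cX(y))/p(\cX(y))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ratio}]
For $a\in\cA$, let $\theta(a)$ be the conditional mean of $P(a)/P(\cA)$, so that $\theta(\cA)=1$. We claim that for all $a,b\in\cA$,
\begin{equation}\label{eq:balance}
c(a)\theta(b)-c(b)\theta(a)=0.
\end{equation}
Summing this over $b\in\cA$ gives $\theta(a)=c(a)/c(\cA)$, and summing over $a\in\cB$ then gives the lemma.

To prove~\eqref{eq:balance}, assume $a\neq b$ and parametrize the simplex by all coordinates except $p(b)$. By Bayes' rule, the left side is a constant multiple of
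\[
\int_{\cP(\cX)}\frac{c(a)p(b)-c(b)p(a)}{p(\cA)}\prod_{x\in\cX}p(x)^{c(x)-1}\,\dx p.
\]
The integrand is bounded, so we may integrate first over $z=p(a)$, holding $p(x)$ fixed for $x\neq a,b$. This also fixes $\sigma=p(a)+p(b)$ and the denominator $p(\cA)$. Up to a factor independent of $z$, the inner integral is
\begin{multline*}
\int_0^\sigma\bigl[c(a)(\sigma-z)-c(b)z\bigr]z^{c(a)-1}(\sigma-z)^{c(b)-1}\,\dx z\\
=\Bigl[z^{c(a)}(\sigma-z)^{c(b)}\Bigr]_{z=0}^{z=\sigma}=0.
\end{multline*}
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{IEEEproof}
Lemma~\ref{lem:ratio} with $\cA=\cX$ and $\cB=\{a\}$ is the rule of succession: with $t$ computed from $x^m$,
\begin{equation}\label{eq:laplace}
\Pr\bigl(X(m+1)=a\mid X^m=x^m\bigr)=\frac{t(a)+1}{m+k}.
\end{equation}
Multiplying these probabilities along $x^n$ gives
\begin{equation}\label{eq:marginal}
\Pr(X^n=x^n)=\frac{(k-1)!\prod_a t(a)!}{(n+k-1)!}=\frac{1}{|\cT^n_{(x^n)}|\,|\cP_n(\cX)|}.
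\end{equation}
By Lemma~\ref{lem:known}, the uniform average semantic loss is $\E[d_P(X(1),Y)]$. Given $X^n=x^n$, the summary $Y$ is independent of $P$, and for each $y$ the mean of $d_P(x(1),y)$ is $d_q(x(1),y)$ by Lemma~\ref{lem:ratio} with $\cA=\cX(y)$ and $\cB=\cW\cap\cX(y)$. This proves the formula, which can be minimized for each $x^n$ separately.
\end{IEEEproof}

\begin{remark}
Although we do not need it, Theorem~\ref{thm:exact} also recovers~\cite[Theorem~6]{GNB} for extractive summaries. With $\cA=\cX(y)$, $\nu=n+k$ and $b=\nu-c(\cA)-1$, that theorem has in place of $1/q(\cA)$ the series
\[
\sum_{r\geq0}w_r,\qquad w_r\defn\frac{(b+r)!\,\nu!}{b!\,(\nu+r)!}.
\]
(The factorial on $\nu$ is missing from the statement there, but appears in its proof.) Since $c(\cA)w_r=(\nu+r)w_r-(\nu+r+1)w_{r+1}$ and $w_r=O(r^{-2})$, the series telescopes to $\nu/c(\cA)=1/q(\cA)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

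\begin{IEEEproof}
By Theorem~\ref{thm:exact} and~\eqref{eq:marginal}, $\lambda_n=\E[\Delta(X^n)]$, where
\[
\Delta(x^n)\defn\min_y\hat d(x^n,y)-\min_y d_q(x(1),y)
\]
and both minima are over $\cY(x(1))$. Fix $x^n$ and $y$, write $\cA=\cX(y)$, and put
\[
g\defn\sum_{\cW}u(x(1),\cW)\frac{q(\cW\cap\cA)}{q(\cA)}\in[0,\bar u(x(1))].
\]
From the definitions,
\begin{align}
&\hat d(x^n,y)-d_q(x(1),y)=g\left(1-\frac{q(\cA)}{\hat q(\cA)}\right)\notag\\
&\qquad=g\cdot
\begin{cases}
\dfrac{1-q(\cA)}{c(\cA)+1} & \text{if } x(1)\in\cA,\\[8pt]
-\dfrac{1}{n+k} & \text{if } x(1)\notin\cA.
\end{cases}\label{eq:gap}
\end{align}
Any bound on this difference that holds for every $y\in\cY(x(1))$ also holds for $\Delta(x^n)$. We have $\Delta(x^n)=0$ when $\bar u(x(1))=0$. The event $\bar u(X(1))>0$ has positive probability, so strict inequalities on this event survive taking expectations.

\emph{Lower bounds.} In the extractive case $x(1)\in\cA$ and $q(\cA)<1$. If $\bar u(x(1))>0$ then $g>0$, since a set $\cW$ of positive weight contains $x(1)$. So~\eqref{eq:gap} is positive, and $\lambda_n>0$. In the unrestricted case~\eqref{eq:gap} is at least $-\bar u(x(1))/(n+k)$. As $X(1)$ is uniform on $\cX$, this gives $\lambda_n\geq-u^*/(n+k)$.

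\emph{Upper bound.} If $x(1)\in\cA$ then $c(\cA)>t(x(1))\geq1$. Thus the factor multiplying $g$ in~\eqref{eq:gap} is always less than $1/t(x(1))$, and so
\[
\lambda_n<\E\left[\frac{\bar u(X(1))}{t(X(1))}\right].
\]
Condition on the history, and let $h(a)$ be the number of occurrences of $a$ in it. The reports are exchangeable, so by~\eqref{eq:laplace} with $m=n-1$ the current report equals $a$ with probability $(h(a)+1)/(n+k-1)$. When it does, $t(a)=h(a)+1$. Whatever the history, the conditional expectation is therefore
\[
\sum_{a\in\cX}\frac{h(a)+1}{n+k-1}\cdot\frac{\bar u(a)}{h(a)+1}=\frac{k\,u^*}{n+k-1},
\]
which proves~\eqref{eq:new}.

Finally, $1\leq k2^{-j}\leq k-1$, and $\varepsilon(z)>3/z$ for $z\geq1$. Hence $(k-1)\varepsilon(k2^{-j})>3$, so the first term in the bracket of~\eqref{eq:old} already exceeds $k/(n+k-1)$. The second term is positive.
\end{IEEEproof}

\end{document}
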